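\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Memory and dimension in the non-monotone\\ inexact scaled gradient projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the memory $M$ of the max-type line search affects the inexact scaled gradient projection method on smooth convex problems. Neither summable tolerances nor bounded level sets are assumed. In every fixed dimension the last iterate has error $\mathcal O(M/N)$, which is optimal already in the plane. The iterates converge, with error $o(1/N)$, whenever the memory at iteration $k$ is $o(k)$, and they may diverge when it grows linearly. Uniformly in the dimension, the error is $\mathcal O(M^{1+1/(1+2\sigma\tau)}/N)$, where $\sigma$ is the Armijo parameter and $\tau$ is a lower bound for the accepted step sizes. This exponent is exact.
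\end{abstract}

\section{Introduction}

We study the \emph{scaled gradient projection (SGP) method}, with inexact projections and a non-monotone line search, for the problem
\begin{equation}\label{eq:P}
\min\{f(x):~x\in C\}.
\end{equation}
Here $C\subset\R^n$ is closed and convex, and $f$ is continuously differentiable near $C$ and convex on $C$. The optimal value is $f^*$, and the solution set $\Omega^*$ is assumed nonempty.

A non-monotone search relaxes the Armijo test by a tolerance $\nu_k\geq0$. In the max-type search of Grippo, Lampariello and Lucidi \cite{GLL}, the trial value is compared with the largest of the last $m_k+1$ objective values, usually with $m_k\leq M$. This is the search used in spectral projected gradient methods \cite{BMR}. Zhang and Hager \cite{ZH} use an average instead, and the framework of \cite{SS,GS} covers both.

Ferreira, Lemes and Prudente \cite{FLP} combined this framework with feasible inexact projections. Their main results assume $\sum_k\nu_k<\infty$. They give convergence of the iterates and, when $\nabla f$ is Lipschitz continuous, a bound of the form
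\begin{equation}\label{eq:old}
\min_{k<N}f(x^k)-f^*\leq \frac KN\Big[\dist(x^0,\Omega^*)^2+f(x^0)-f^*+\sum_{k=0}^\infty\nu_k\Big].
\end{equation}
Summability is verified there for the Armijo and average-type searches. For the max-type search, they obtain only stationarity of cluster points, assuming a bounded level set.

More is known for related max-type methods with bounded memory. Dai \cite{Dai} proved R-linear convergence under strong convexity. For a proximal gradient method, Hager, Phan and Zhang \cite{HPZ} proved the rate $\mathcal O(M\rho^2/N)$, where $\rho$ is the diameter of the initial level set. Their iteration count for strongly convex problems is also proportional to $M$. Azmi and Bernreuther \cite{AB} obtained convergence of the iterates and the rate $\mathcal O(1/N)$ by a quasi-Fej\'er argument. Their basic estimate compares consecutive residuals across the window and carries a factor exponential in $M$. For convergence under the Kurdyka--\L ojasiewicz property, see \cite{QTPQ}.

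Our aim is to remove the summability hypothesis and to find the true dependence on the memory. We assume a Lipschitz gradient and the usual stability condition on the scaling matrices. The analysis of \cite{FLP} also needs such a condition; see Remark~\ref{re:metric}. For the max-type search with $m_k\leq M$ we prove
\begin{equation}\label{eq:new}
f(x^N)-f^*\leq\frac KN\Big[\dist(x^0,\Omega^*)^2+(M+1)\min\{(M+1)^{\beta},\Gamma_n\}\big(f(x^0)-f^*\big)\Big],
\end{equation}
where $\beta=1/(1+2\sigma\tau)$, $K$ is independent of $M$ and $n$, and $\Gamma_n$ is independent of $M$. Examples show that the linear growth in fixed dimension and the exponent $1+\beta$ in unrestricted dimension are both optimal.

The two regimes also give two thresholds for growing memory. In $\R^n$, the iterates converge and $f(x^k)-f^*=o(1/k)$ whenever $m_k=o(k)$, while $m_k=\mathcal O(k)$ is not enough. If $m_k\leq M(k+1)^\theta$, then a dimension-free rate $\mathcal O(1/N)$ holds for $\theta<1/(1+\beta)$, and no dimension-free rate holds in general for $\theta>1/(1+\beta)$. Finally, with bounded level sets or quadratic growth, the memory enters the iteration count additively, whereas it is a multiplicative factor in \cite{HPZ}.

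Several ideas come from work on the last iterate of the subgradient method. Proposition~\ref{pr:free} uses the moving reference points of Zamani and Glineur \cite{ZG}, with weights adapted to the line search. The division into levels in Proposition~\ref{pr:dim} was suggested by the finite-dimensional analysis of Beretta, Cesari, Colomboni and Paudice \cite{BCCP}. The ascending half of the curve in Lemma~\ref{le:cycle} is modelled on the examples in \cite{HLPR,ZG}.

Section~\ref{sec:prel} collects notation and auxiliary results, and Section~\ref{sec:alg} describes the method. Section~\ref{sec:tol} contains two estimates for $\nu_k$. They are applied to convergence and complexity in Section~\ref{sec:conv}. Worst-case examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

\section{Preliminaries and basic results}\label{sec:prel}

For $\mu\geq1$, let $\mathcal D_\mu$ be the set of symmetric $n\times n$ matrices with spectrum in $[1/\mu,\mu]$. We write $\|d\|_D^2:=\ip{Dd}d$ and $s_+:=\max\{s,0\}$. If $\nabla f$ is $L$-Lipschitz on $C$, then
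\begin{equation}\label{eq:desc}
f(y)\leq f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2,\qquad x,y\in C.
\end{equation}

\begin{definition}[{\cite[Definition 3]{FLP}}]\label{de:proj}
The feasible inexact projections of $v\in\R^n$ onto $C$, relative to $u\in C$ and with forcing parameter $\gamma\geq0$, form the set
\[
\mathcal R^D_{C,\gamma}(u,v):=\{w\in C:~\ip{D(v-w)}{y-w}\leq\gamma\|w-u\|_D^2\ \text{ for all }y\in C\}.
\]
\end{definition}

The choice $\gamma=0$ gives the exact projection. For the examples we need the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}.

\begin{theorem}\label{th:interp}
Let $L>0$, and let finitely many triples $(x^k,g^k,F_k)\in\R^n\times\R^n\times\R$ satisfy
\[
F_k+\ip{g^k}{x^l-x^k}\leq F_l-\|g^k-g^l\|^2/(2L)\qquad\text{for all }k,l.
\]
Then some convex function on $\R^n$ with $L$-Lipschitz gradient has value $F_k$ and gradient $g^k$ at each $x^k$.
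\end{theorem}

The next lemma is a case of the linear programming bound for spherical codes \cite{DGS}.

\begin{lemma}\label{le:sphere}
If $m$ unit vectors in an $n$-dimensional Euclidean space have pairwise inner products at most $1/(2n)$, then $m\leq4n$.
\end{lemma}
\begin{proof}
Their Gram matrix $G$ satisfies $\sum G_{ij}\geq0$ and $\sum G_{ij}^2\geq(\operatorname{tr}G)^2/n=m^2/n$. Hence $m^2/(2n)\leq\sum_{i,j}(1+G_{ij})(G_{ij}-1/(2n))\leq2m$, since the terms with $i\neq j$ are nonpositive.
\end{proof}

\section{Inexact scaled gradient method}\label{sec:alg}

The following is Algorithm 2 of \cite{FLP}, with the projections used in Section 5 of that paper.

\begin{algo}\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Fix $\sigma\in(0,1)$, $0<\underline\omega<\bar\omega<1$, $0<\alpha_{\min}\leq\alpha_{\max}$ and $\mu\geq1$. Start with $x^0\in C$, $\nu_0\geq0$ and $k=0$.
\item[Step 1.] Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, $\gamma_k\in[0,1/2]$ and $D_k\in\mathcal D_\mu$. Find
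\[
w^k\in\mathcal R^{D_k}_{C,\gamma_k}\big(x^k,\,x^k-\alpha_kD_k^{-1}\nabla f(x^k)\big).
\]
Put $d^k:=w^k-x^k$ and $h_k:=-\ip{\nabla f(x^k)}{d^k}$.
\item[Step 2.] Starting from $\tau_k=1$, multiply $\tau_k$ by factors in $[\underline\omega,\bar\omega]$ until
\begin{equation}\label{eq:test}
f(x^k+\tau_kd^k)\leq f(x^k)+\nu_k-\sigma\tau_kh_k .
\end{equation}
Put $x^{k+1}:=x^k+\tau_kd^k$.
\item[Step 3.] Select $\delta_{k+1}\in[0,1]$ and $0\leq\nu_{k+1}\leq(1-\delta_{k+1})[f(x^k)+\nu_k-f(x^{k+1})]$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algo}

We omit the stopping test: if $d^k=0$, then $x^k\in\Omega^*$ and the unit step is accepted. Put
\[
R_k:=f(x^k)+\nu_k,\qquad \Delta_k:=R_k-f^*,\qquad u_k:=R_k-f(x^{k+1}).
\]
The upper bound in Step 3 is equivalent to
\begin{equation}\label{eq:mono}
\delta_{k+1}u_k\leq\Delta_k-\Delta_{k+1}.
\end{equation}
The \emph{Armijo search} has $\nu_k=0$ and $\delta_k=1$. The \emph{average-type search} has $\delta_k\geq\delta_{\min}>0$. The \emph{max-type search} is given by
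\[
R_k=\max_{k-m_k\leq j\leq k}f(x^j),\qquad m_0=0,\qquad 0\leq m_{k+1}\leq m_k+1,
\]
and satisfies Step 3 with $\delta_{k+1}=0$. We do not require $(m_k)$ to be bounded. Our standing assumptions are as follows.
\begin{itemize}
\item[\bf H1.] $\nabla f$ is $L$-Lipschitz on $C$.
\item[\bf H2.] $D_{k+1}\preceq(1+\eta_k)D_k$, where $\eta_k\geq0$ and $\Pi:=\prod_k(1+\eta_k)<\infty$.
\end{itemize}

\begin{remark}\label{re:metric}
Conditions like H2 are standard \cite{BP,CV}. None is stated in \cite{FLP}, but the proofs there replace $\|x^{k+1}-x\|_{D_k}$ by $\|x^{k+1}-x\|_{D_{k+1}}$, and convergence can fail without one. Take $C=\R^2$, $f(x)=x_2^2/2$, $x^0=(0,1)$, $\delta_k=0$ and
\[
D_k^{-1}=\begin{pmatrix}1&(-1)^{k+1}/2\\(-1)^{k+1}/2&1\end{pmatrix},\qquad\alpha_k=1+\frac{k+1}{k+2},\qquad\nu_k=\frac2{(k+1)^2}.
\]
Unit steps give $x_2^k=(-1)^k/(k+1)$. They are accepted, since $f$ decreases and $h_k\leq\nu_k$. Although $\sum\nu_k<\infty$, we have $x_1^{k+1}-x_1^k=\alpha_k/(2k+2)$, so $\|x^k\|\to\infty$.
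\end{remark}

\subsection{Basic inequalities}

Definition~\ref{de:proj}, the bound $\gamma_k\leq1/2$ and convexity give
\begin{equation}\label{eq:vi}
\ip{D_kd^k}{y-x^k}\geq\tfrac12\|d^k\|_{D_k}^2+\alpha_k[f(x^k)-f(y)-h_k],\qquad y\in C.
\end{equation}
With $y=x^k$ we get $\|d^k\|_{D_k}^2\leq2\alpha_kh_k$. Thus $u_k\geq0$, and $(\Delta_k)$ is non-increasing. By \eqref{eq:desc}, every trial step not exceeding $(1-\sigma)/(\mu\alpha_{\max}L)$ passes \eqref{eq:test}. Hence, as in \cite{FLP},
\[
\tau_k\geq\tau_{\min}:=\min\{1,\underline\omega(1-\sigma)/(\mu\alpha_{\max}L)\}.
\]
From now on $\tau\in(0,1]$ is any lower bound for the $\tau_k$, for instance $\tau_{\min}$. An estimate for $x^N$ will use $\tau_k\geq\tau$ only for $k<N$. Put
\[
\kappa:=\frac1{\sigma\tau},\qquad\beta:=\frac{\kappa}{2+\kappa}=\frac1{1+2\sigma\tau}.
\]
The letter $K$ denotes positive constants, possibly different at each occurrence, that depend only on $\sigma,\tau,\alpha_{\min},\alpha_{\max},\mu,\Pi$ and $L$.

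We rescale the metrics so that they do not increase. Let $\pi_k:=\alpha_{\max}\prod_{j<k}(1+\eta_j)$ and
\[
B_k:=D_k/\pi_k,\qquad\|\cdot\|_k:=\|\cdot\|_{B_k},\qquad a_k:=\alpha_k/\pi_k,\qquad t_k:=a_k\tau_k .
\]
Then $K^{-1}I\preceq B_{k+1}\preceq B_k\preceq KI$. With $a:=\alpha_{\min}/(\alpha_{\max}\Pi)$, we have $a_k\in[a,1]$ and $t_k\in[a\tau,1]$.

\begin{lemma}\label{le:basic}
Let $y\in C$, $S>0$, $K_0:=1+\mu\alpha_{\max}L/\sigma$ and $K_S:=2S(K_0+\kappa)+2S^2\kappa/a$. Then
\begin{itemize}
\item[(i)] $\nu_k\leq K_0u_k$;
\item[(ii)] $\|x^{k+1}-y\|_{k+1}^2\leq\|x^{k+1}-y\|_k^2\leq\|x^k-y\|_k^2+2t_k[f(y)-f(x^k)+\kappa u_k]$;
\item[(iii)] $2S[R_k-f(y)]\leq\|x^k-y\|_k^2+K_Su_k$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:test}, $\sigma\tau_kh_k\leq u_k$, so $h_k\leq\kappa u_k$. By \eqref{eq:desc}, $\nu_k-u_k=f(x^{k+1})-f(x^k)\leq\mu\alpha_{\max}L\tau_kh_k$, which proves (i). For $s\geq0$, \eqref{eq:vi} yields
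\[
0\leq\|x^k+sd^k-y\|_k^2\leq\|x^k-y\|_k^2+2sa_k[f(y)-f(x^k)+h_k]+s(s-1)\|d^k\|_k^2 .
\]
The choice $s=\tau_k$ gives (ii). For (iii), take $s=S/a_k$ and use (i) and $\|d^k\|_k^2\leq2a_kh_k$.
\end{proof}

\section{Estimates for the non-monotonicity tolerance}\label{sec:tol}

We show that if $f(x^k)$ is well below $R_k$, then a later value $f(x^p)$ cannot be too close to $R_k$. The results hold for every line search allowed by Algorithm~\ref{alg}.

Fix $k<p$, and put $v(y):=R_k-f(y)$ and $v_j:=v(x^j)$. The function $v$ is concave on $C$, $v_k=\nu_k$, and $v_j\geq0$ for $j\geq k$. For $k\leq j<p$ we have $v_j=\nu_j+(R_k-R_j)$ and $v_{j+1}=u_j+(R_k-R_j)$. Hence Lemma~\ref{le:basic} gives
\begin{gather}
v_j\leq K_0v_{j+1},\label{eq:onestep}\\
\|x^{j+1}-y\|_{j+1}^2\leq\|x^{j+1}-y\|_j^2\leq\|x^j-y\|_j^2+2t_j[v_j+\kappa v_{j+1}-v(y)],\qquad y\in C.\label{eq:fejer}
\end{gather}

\subsection{An estimate independent of the dimension}

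\begin{proposition}\label{pr:free}
For all $k<p$, we have $\nu_k\leq K(p-k)^\beta[R_k-f(x^p)]$.
\end{proposition}
\begin{proof}
Let $q:=p-1$. Put $\bar t_j:=t_j$ for $k\leq j<q$ and $\bar t_{k-1}=\bar t_q:=0$. Let $c:=(1+\kappa)/(2+\kappa)$, so that $2c-1=\beta$, and let $S:=5(2+\kappa)$. For $k\leq j\leq q$ define
\begin{gather*}
b_j:=\bar t_j+\kappa\bar t_{j-1},\qquad r_j:=1+\sum_{i=j+1}^q\frac{b_i}{1+\kappa},\qquad s_j:=1+\sum_{i=j}^q\bar t_i,\\
W_j:=r_j^{-c},\qquad\lambda_j:=W_j-W_{j-1},\qquad Q_j:=S+\sum_{i=j}^q\bar t_iW_i,
\end{gather*}
where $r_{k-1}$ and $W_{k-1}$ are given by the same formulas. Then $1\leq r_j\leq s_j$, $0\leq r_{j-1}-r_j\leq1$, $W_q=1$ and $r_{k-1}=s_k\leq p-k$. Since $\bar t_i\leq1$, we obtain
\[
Q_j\geq S+\int_1^{s_j}(s+1)^{-c}\,ds\geq(2+\kappa)(s_j^{1-c}+3).
\]
The mean value theorem gives $\lambda_j\geq b_jr_{j-1}^{-1-c}/(2+\kappa)$. Moreover, $(r_{j-1}/r_j)^{1+c}\leq(1+1/r_j)^2\leq1+3r_j^{c-1}$. Therefore
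\begin{equation}\label{eq:weights}
\lambda_jQ_j\geq b_jW_j^2\geq\bar t_jW_j^2+\kappa\bar t_{j-1}W_{j-1}^2,\qquad W_{k-1}Q_k\geq(p-k)^{-\beta}.
\end{equation}

Define points of $C$ by $y^{k-1}:=x^k$ and $W_jy^j:=W_{j-1}y^{j-1}+\lambda_jx^j$. By concavity,
\[
W_jv(y^j)\geq Z_j:=W_{k-1}v_k+\sum_{i=k}^j\lambda_iv_i .
\]
Let $E_j:=W_j^2\|x^j-y^j\|_j^2=W_{j-1}^2\|x^j-y^{j-1}\|_j^2$, so that $E_k=0$. Multiplying \eqref{eq:fejer} with $y=y^j$ by $W_j^2$, we get
\[
2\bar t_jW_jZ_j\leq E_j-E_{j+1}+2\bar t_jW_j^2(v_j+\kappa v_{j+1}),\qquad k\leq j<q.
\]
Lemma~\ref{le:basic}(iii) at iteration $q$, with $y=y^q$, gives
\[
2SZ_q\leq E_q+K_Su_q+2S(R_k-R_q)\leq E_q+K_Sv_p.
\]
The sum of these inequalities is
\[
2W_{k-1}Q_kv_k+2\sum_{j=k}^q\lambda_jQ_jv_j\leq2\sum_{j=k}^q\big(\bar t_jW_j^2+\kappa\bar t_{j-1}W_{j-1}^2\big)v_j+K_Sv_p .
\]
Since $v_j\geq0$, \eqref{eq:weights} yields $2(p-k)^{-\beta}v_k\leq K_Sv_p$.
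\end{proof}

\subsection{An estimate independent of the number of iterations}

\begin{proposition}\label{pr:dim}
There is a constant $\Gamma_n=(2n)^{Kn^3}$ such that $\nu_k\leq\Gamma_n[R_k-f(x^p)]$ for all $k<p$.
\end{proposition}
\begin{proof}
Let $A:=K_0+\kappa$. By \eqref{eq:onestep}, the bracket in \eqref{eq:fejer} is at most $Av_{j+1}-v(y)$. We first find $\Theta\geq2A^3$ and $\eps>0$ such that, for $k\leq l<q\leq p$,
\begin{equation}\label{eq:claim}
\sum_{j=l}^{q-1}\|B_j-B_{j+1}\|\leq\eps\quad\Longrightarrow\quad v_l\leq\Theta^{4n+1}v_q .
\end{equation}
The constants $K$ below do not depend on $\Theta$ or $\eps$. Suppose that \eqref{eq:claim} fails. Then $v_q>0$ by \eqref{eq:onestep}. Put $x:=x^q$, and consider the levels $s=\Theta^iv_q$, $1\leq i\leq4n+1$.

For a level $s$, let $J=J(s)$ be the least index in $[l,q]$ such that $v_j\leq s$ for all $j\in[J,q]$. Then $J>l$ and $v_{J-1}>s$, so $v_J\geq s/A$. Call $j\in[J,q]$ \emph{deep} if $v_j\geq s/A^2$. Thus $J$ is deep. Among the iterates with deep index, let $y(s)$ be one farthest from $x$, and let $r(s):=\|y(s)-x\|$. Since $v(x)<s/A^2$, we have $r(s)>0$.

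If $j$ is deep, then $\|x^j-x^J\|\leq2r(s)$. If $j\in[J,q]$ is not deep, then $Av_j\leq v_J$, and \eqref{eq:fejer} gives $\|x^j-x^J\|_j\leq\|x^{j-1}-x^J\|_{j-1}$. It follows that
\begin{equation}\label{eq:tail}
\|x^j-x\|\leq Kr(s),\qquad J(s)\leq j\leq q.
\end{equation}

Now take two levels $s'<s$. Write $y,r$ for $y(s),r(s)$, and $y',r',J'$ for $y(s'),r(s'),J(s')$. Note that $J'\geq J(s)$, and put $T:=\sum_{j=J'}^{q-1}t_j$. For $J'\leq j<q$,
\begin{equation}\label{eq:neg}
Av_{j+1}-v(y)\leq As/\Theta-s/A^2\leq-s/(2A^2).
\end{equation}
Summing \eqref{eq:fejer} and using \eqref{eq:tail}, we get $sT\leq Kr^2$. Summing \eqref{eq:fejer} with $x^{J'}$ in place of $y$, we get $\|x^j-x^{J'}\|_j^2\leq2As'T$ for $j\in[J',q]$. Hence
\begin{equation}\label{eq:scale}
(r')^2\leq Ks'T\leq Kr^2/\Theta .
\end{equation}
Next, let
\[
E_j:=\|x^j-y\|_j^2-\|x-y\|_j^2=\ip{B_j(x^j-x)}{x^j+x-2y}.
\]
For $J'\leq j<q$, \eqref{eq:fejer} and \eqref{eq:neg} give $\|x^{j+1}-y\|_j\leq\|x^j-y\|_j$. Applying \eqref{eq:tail} at both levels, we deduce that $E_{j+1}\leq E_j+K\|B_j-B_{j+1}\|rr'$. Since $E_q=0$, we have $E_j\geq-K\eps rr'$ on $[J',q]$.

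Take the index $j$ of $y'$ and replace $B_j$ by $B_q$ in $E_j$, which changes it by at most $K\eps rr'$. With \eqref{eq:scale}, this gives
\[
2\ip{B_q(y'-x)}{y-x}\leq\|y'-x\|_q^2+K\eps rr'\leq K(\Theta^{-1/2}+\eps)rr' .
\]
So the $4n+1$ vectors $y(s)-x$ have pairwise cosines at most $K(\Theta^{-1/2}+\eps)$ in the inner product defined by $B_q$. For suitable $\Theta=Kn^2$ and $\eps=1/(Kn)$, this contradicts Lemma~\ref{le:sphere}. Thus \eqref{eq:claim} holds.

Finally, $\sum_j\|B_j-B_{j+1}\|\leq\sum_j\operatorname{tr}(B_j-B_{j+1})\leq Kn$. Divide the steps $k,\dots,p-1$ into consecutive groups, closing a group as soon as its sum of $\|B_j-B_{j+1}\|$ exceeds $\eps$. There are at most $Kn^2$ groups. In each, apply \eqref{eq:onestep} to the last step and \eqref{eq:claim} to the others. We obtain $v_k\leq(K_0\Theta^{4n+1})^{Kn^2}v_p$.
\end{proof}

\section{Full convergence and complexity analysis}\label{sec:conv}

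We attach a sequence $\Lambda_k\geq1$ to the line search in two cases.
\begin{itemize}
\item[(a)] If all $\delta_k$ are positive, let $\Lambda_k:=1/\delta_{k+1}$.
\item[(b)] For the max-type search with $k-m_k\to\infty$, let
\[
M_k:=\max\{m_j:~j-m_j\leq k\},\qquad\Lambda_k:=(M_k+1)\min\{(M_k+1)^\beta,\Gamma_n\}.
\]
\end{itemize}
The sequence $(M_k)$ is non-decreasing. If $m_j\leq j/2$ for all $j\geq j_0$, then
\begin{equation}\label{eq:Mk}
M_k\leq\max\{m_j:~j\leq j_0+2k\}.
\end{equation}

\begin{lemma}\label{le:sum}
There is a constant $K_1$, depending on the same parameters as $K$, with the following property. In case (a) or (b), if $\Lambda_k\leq\Lambda+(k-i)/(2K_1)$ for all $k\geq i$, then
\[
\sum_{k=i}^{N-1}\Delta_k\leq2K_1\big[\dist(x^i,\Omega^*)^2+\Lambda\Delta_i\big],\qquad N>i.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:basic}(ii) to the point of $\Omega^*$ nearest to $x^i$. Since $f^*-f(x^k)\leq-\Delta_k+K_0u_k$, summation gives
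\begin{equation}\label{eq:sumu}
\sum_{k=i}^{N-1}\Delta_k\leq K\Big[\dist(x^i,\Omega^*)^2+\sum_{k=i}^{N-1}u_k\Big].
\end{equation}
We claim that
\begin{equation}\label{eq:forget}
\sum_{k=i}^{N-1}\Delta_k\leq K_1\Big[\dist(x^i,\Omega^*)^2+\sum_{k=i}^{N-1}\Lambda_k(\Delta_k-\Delta_{k+1})+\Lambda_{N-1}\Delta_N\Big].
\end{equation}
In case (a), this follows from \eqref{eq:mono}. In case (b), $u_k=\Delta_k-\Delta_{k+1}+\nu_{k+1}$, so we must estimate $\nu_k$ for $i<k\leq N$. Let $e:=k+M_k+1$. Then $e-m_e>k$, because $e-m_e\leq k$ would imply both $m_e>M_k$ and $m_e\leq M_k$. Hence $R_e=f(x^p)$ for some $p\in(k,e]$. If $e\leq N$, we use Propositions~\ref{pr:free} and \ref{pr:dim} to write
\begin{equation}\label{eq:nu}
\nu_k\leq K\min\{(M_k+1)^\beta,\Gamma_n\}(\Delta_k-\Delta_e).
\end{equation}
If $e>N$, we use $\nu_k\leq(\Delta_k-\Delta_N)+\Delta_N$. This happens for at most $M_{N-1}+1$ values of $k$. In these bounds a given difference $\Delta_j-\Delta_{j+1}$ occurs only when $j-M_j\leq k\leq j$. Its total weight is thus at most $K\Lambda_j$, which proves \eqref{eq:forget}.

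Now replace $\Lambda_k$ in \eqref{eq:forget} by its assumed upper bound and sum by parts. The right side becomes at most $K_1[\dist(x^i,\Omega^*)^2+\Lambda\Delta_i]+\frac12\sum_{k=i}^{N-1}\Delta_k$, and the result follows.
\end{proof}

\subsection{Full asymptotic convergence}

\begin{theorem}\label{th:conv}
Suppose that the max-type search is used with $m_k=o(k)$, or that all $\delta_k$ are positive and $k\delta_k\to\infty$. Then $\sum_k\nu_k<\infty$, the sequence $(x^k)$ converges to a solution of \eqref{eq:P}, and $f(x^k)-f^*=o(1/k)$.
\end{theorem}
\begin{proof}
In both cases $\Lambda_k=o(k)$; for the max-type search this follows from \eqref{eq:Mk} and $\Lambda_k\leq\Gamma_n(M_k+1)$. Lemma~\ref{le:sum}, with $i=0$ and $\Lambda$ large, gives $\sum\Delta_k<\infty$. As $(\Delta_k)$ is non-increasing, $k\Delta_k\to0$. Both $\nu_k$ and $f(x^k)-f^*$ are at most $\Delta_k$.

For $y\in\Omega^*$, Lemma~\ref{le:basic}(ii) gives $\|x^{k+1}-y\|_{k+1}^2\leq\|x^k-y\|_k^2+2\kappa\Delta_k$, so $(\|x^k-y\|_k)$ converges. In particular, $(x^k)$ has a cluster point $\bar x$, which lies in $\Omega^*$. Taking $y=\bar x$ shows that $x^k\to\bar x$.
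\end{proof}

The objective values converge under a much weaker condition.

\begin{proposition}
If the max-type search is used with $k-m_k\to\infty$, then $f(x^k)\to f^*$.
\end{proposition}
\begin{proof}
Since $(\Delta_k)$ converges, \eqref{eq:nu} gives $\nu_k\to0$, and hence $u_k\to0$. Take $i=0$ in \eqref{eq:sumu}, divide by $N$ and let $N\to\infty$.
\end{proof}

\subsection{Iteration-complexity bounds}

The next theorem contains \eqref{eq:new}.

\begin{theorem}\label{th:rate}
For the max-type search with $m_k\leq M$, let $\Lambda:=(M+1)\min\{(M+1)^\beta,\Gamma_n\}$. For a search with $\delta_k\geq\delta_{\min}>0$, let $\Lambda:=1/\delta_{\min}$. Then, for all $N\geq1$,
\begin{equation}\label{eq:rate}
f(x^N)-f^*\leq\frac{2K_1}N\big[\dist(x^0,\Omega^*)^2+\Lambda\Delta_0\big].
\end{equation}
For the max-type search with $m_k\leq M(k+1)^\theta$ and $0\leq\theta<1/(1+\beta)$, \eqref{eq:rate} holds with a number $\Lambda$ that depends only on $M,\theta,\beta$ and $K_1$.
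\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:sum} with $i=0$, and note that $N[f(x^N)-f^*]\leq\sum_{k<N}\Delta_k$. In the last case, \eqref{eq:Mk} gives $\Lambda_k\leq M'(k+1)^{\theta(1+\beta)}$, where $M'$ depends only on $M$ and $\theta$. The exponent is below one, so the lemma applies.
\end{proof}

If one simply assumes $\sum\nu_k<\infty$, then $\sum u_k\leq f(x^0)-f^*+\sum\nu_k$. So \eqref{eq:sumu} shows that \eqref{eq:old} also holds for the last iterate. We turn to the bounds in which the memory is additive.

\begin{theorem}\label{th:add}
Let the search and $\Lambda$ be as in one of the first two cases of Theorem~\ref{th:rate}. Let $C_0:=\{x\in C:f(x)\leq R_0\}$ and $0<\epsilon<\Delta_0$. Then $f(x^N)-f^*\leq\epsilon$ in each of the following situations:
\begin{itemize}
\item[(i)] $\dist(\cdot,\Omega^*)\leq\rho$ on $C_0$, and $N\geq K[\rho^2/\epsilon+\Lambda\log(2\Delta_0/\epsilon)]$;
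\item[(ii)] $\dist(\cdot,\Omega^*)^2\leq\chi(f-f^*)$ on $C_0$ with $\chi>0$, and $N\geq K(\chi+\Lambda)\log(2\Delta_0/\epsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
All iterates lie in $C_0$. If $\Delta_i\leq s$, Lemma~\ref{le:sum} gives $\Delta_{i+j}\leq s/2$ as soon as $j\geq4K_1[\dist(x^i,\Omega^*)^2/s+\Lambda]$. The quotient is at most $\rho^2/s$ in (i) and at most $\chi$ in (ii). Add these counts over the values $s=2^{-l}\Delta_0$, $l\geq0$, that exceed $\epsilon$.
\end{proof}

Each iteration uses at most $1+\log\tau/\log\bar\omega$ evaluations of $f$, so these bounds carry over to function evaluations.

\section{Worst-case examples}\label{sec:ex}

All examples in this section use the max-type search, $D_k=I$ and exact projections.

\subsection{Examples in the plane}

We first show that $o(k)$ cannot be replaced by $\mathcal O(k)$ in Theorem~\ref{th:conv}, and that the factor $M$ is needed in Theorem~\ref{th:rate}.

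\begin{theorem}\label{th:plane}
Let $\sigma<1/10$, $C=[0,\infty)\times[-1,1]$ and $x^0=(0,1)$. Each of the following occurs for some $\alpha_k\in[1,4]$ and some convex $f$ with $f(x^0)-f^*=1/2$ and $0\in\Omega^*$, which satisfies H1 with an absolute constant.
\begin{itemize}
\item[(i)] With $m_k=\lfloor5\sigma(k+2)\rfloor$, we have $\|x^k\|\to\infty$.
\item[(ii)] Given $2\leq M\leq N$ and $m_k=\min\{k,M\}$, we have $\min_{k\leq N}f(x^k)-f^*\geq2^{-21}M/N$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $f(s,y):=y^2/(2\psi(s))+\eps s^2/2$, where $\eps\geq0$ and $\psi$ is concave, with $\psi\geq1$ and $0<\psi'\leq1$ on $[0,\infty)$. This function is convex on $C$. For the choices below, its Hessian is bounded on $C$ by an absolute constant.

Let $1=y_0\geq y_1\geq\dots\geq0$. Suppose that $x^k=(s_k,(-1)^ky_k)$ with $y_k>0$, and take $\alpha_k:=\psi(s_k)(1+y_{k+1}/y_k)$. Then $x^k-\alpha_k\nabla f(x^k)=(s_{k+1},(-1)^{k+1}y_{k+1})$, where
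\begin{equation}\label{eq:drift}
s_{k+1}=s_k+\alpha_k\Big[\frac{y_k^2\psi'(s_k)}{2\psi(s_k)^2}-\eps s_k\Big].
\end{equation}
If the bracket is nonnegative, this point lies in $C$ and $h_k=\alpha_k\|\nabla f(x^k)\|^2\leq5y_k^2/(2\psi(s_k))$.

(i) Take $\psi(s)=2-e^{-s}$, $\eps=0$ and $y_k^2=1/(k+1)$. Since $(s_k)$ increases,
\[
f(x^{k-m_k})-f(w^k)\geq\frac{y_{k-m_k}^2-y_{k+1}^2}{2\psi(s_k)}\geq\frac{m_k+1}{k+2}\cdot\frac{y_k^2}{2\psi(s_k)}\geq\sigma h_k .
\]
So every unit step is accepted. As $\sum y_k^2=\infty$, \eqref{eq:drift} shows that $(s_k)$ cannot be bounded.

(ii) Take $\psi(s)=1+s/\sqrt M$ and $\eps=1/(64N)$. Let $y_k=1/2$ for $1\leq k\leq M$ and $y_k=0$ for $k>M$. Since $\sum y_k^2\leq M$, induction in \eqref{eq:drift} gives, for $k\leq M$,
\[
\frac1{64\sqrt M}\leq s_{k+1}-s_k\leq\frac{y_k^2}{\sqrt M},\qquad s_{k+1}\leq\sqrt M .
\]
These unit steps are accepted, because $R_k=1/2$, $f(w^k)\leq1/4$ and $\sigma h_k\leq1/4$. Also $f(x^k)\geq1/16$ for $k\leq M$. For $k>M$ take $\alpha_k=1$. The unit step passes the Armijo test and gives $s_{k+1}=(1-\eps)s_k$. Hence $s_k\geq\sqrt M/128$ and $f(x^k)\geq2^{-21}M/N$ for $M<k\leq N$.
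\end{proof}

\subsection{Examples in high dimension}

We now construct runs whose values repeatedly climb almost back to $R_k$. The next lemma describes one such cycle. We write $\mathbf 1_{i<j}$ for $1$ if $i<j$ and $0$ otherwise.

\begin{lemma}\label{le:cycle}
Let $b,\eps\in(0,1)$ and $\kappa_b:=2b/(1-b)$. There is $H_0>0$ with the following property. For every integer $\ell\geq1$, there are points $P_0,\dots,P_{2\ell}$ of a Euclidean space and numbers $v_0,\dots,v_{2\ell}\in(0,1]$ such that $v_0=v_{2\ell}=1$, $v_\ell=\min_jv_j\leq H_0\ell^{-b}$ and, for $0\leq j<2\ell$ and $0\leq i\leq2\ell$,
\begin{gather}
|v_{j+1}-v_j|\leq\eps v_j,\qquad\|P_{j+1}-P_j\|^2\leq\eps v_j,\label{eq:slow}\\
\ip{P_{j+1}-P_j}{P_j-P_i}\leq(1+\eps+\kappa_b\mathbf 1_{i<j})v_j-v_i .\label{eq:cycle}
\end{gather}
\end{lemma}
\begin{proof}
Let $H\geq1$ be large, depending only on $b$ and $\eps$. For $r\geq0$ put $\varphi(r):=(H+r)^b$, $A:=\sqrt{2\kappa_b\varphi}$ and $B:=\sqrt{-\varphi''}$. Then
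\[
AB=2\varphi',\qquad\int_r^\infty B^2=\varphi'(r),\qquad r\varphi'(r)\leq b\varphi(r),\qquad\varphi'\leq\varphi/H .
\]
Let $[t]_r$ be the projection of $t\in\R$ onto $[-r,r]$. Define a curve $X:=U-V$ in $L^2(0,\infty)$ by
\[
U(t)(r):=-A(r)\min\{1,(-t-r)_+\},\qquad V(t)(r):=B(r)[t]_r .
\]
It is continuously differentiable. Indeed, $U'(t)$ equals $A$ on $(-t-1,-t)\cap(0,\infty)$, $V'(t)$ equals $B$ on $(|t|,\infty)$, and both vanish elsewhere. In particular, $\|X'(t)\|^2\leq(2\kappa_b+1)\varphi(|t|)$. We claim that
\begin{equation}\label{eq:curve}
\ip{X'(t)}{X(t)-X(s)}\leq(1+6/H+\kappa_b\mathbf 1_{s<t})\varphi(|t|)-\varphi(|s|),\qquad s,t\in\R.
\end{equation}

We may assume $s\neq t$. Put $q:=|t|$, $d:=[s]_q-t$ and $m:=(\varphi(|s|)-\varphi(q))_+$. From $\ip{V'(t)}{V'(u)}=\varphi'(\max\{q,|u|\})$ we get
\[
\ip{V'(t)}{V(t)-V(s)}=-d\varphi'(q)-\operatorname{sign}(s)\,m .
\]
Next, $\ip{V'(t)}{U(t)}=0$. The product $\ip{V'(t)}{U(s)}$ vanishes for $s\geq0$, and for $s<0$ it equals
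\[
-2\int_q^\infty\varphi'(r)\min\{1,(|s|-r)_+\}\,dr\leq-2m+2\varphi'(q).
\]
So the left side of \eqref{eq:curve} is at most $\varphi(q)-\varphi(|s|)+2\varphi(q)/H+E$, where
\[
E:=\ip{U'(t)}{X(t)-X(s)}-d\varphi'(q).
\]
It remains to show that $E\leq(4/H+\kappa_b\mathbf 1_{s<t})\varphi(q)$. There are three cases.
\begin{itemize}
\item Let $t\geq0$, so that $U'(t)=0$. If $s>t$, then $d=0$ and $E=0$. If $s<t$, then $E\leq2q\varphi'(q)\leq2b\varphi(q)\leq\kappa_b\varphi(q)$.
\item Let $s<t<0$, so that $d=0$. On the support of $U'(t)$ we have $V(t)=V(s)$ and $U(t)-U(s)\leq(1-q+r)A$. Hence $E\leq\kappa_b\varphi(q)$.
\item Let $t<0$ and $s>t$, so that $0\leq d\leq\min\{2q,s-t\}$. On the support of $U'(t)$ we have $V(s)-V(t)\leq dB$ and $U(t)\leq U(s)$. If $d\leq2$, then $E\leq4\varphi'((q-1)_+)\leq4\varphi(q)/H$. If $d>2$, then $q>1$ and $U(s)$ vanishes on that support, so
\[
E\leq-\kappa_b\varphi(q-1)+2q[2\varphi'(q-1)-\varphi'(q)]\leq(-\kappa_b+2b+o(1))\varphi(q)
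\]
as $H\to\infty$, uniformly in $q$. This is negative for large $H$, since $\kappa_b>2b$.
\end{itemize}
This proves \eqref{eq:curve}.

Now put $z_j:=(j-\ell)/H$, $Z:=\varphi(\ell/H)$, $v_j:=\varphi(|z_j|)/Z$ and $P_j:=\sqrt{H/Z}\,X(z_j)$. These points span a finite-dimensional space, and $v_\ell\leq H^{2b}\ell^{-b}$. On $[z_j,z_{j+1}]$, the function $\varphi(|t|)$ varies by a factor of at most $e^{1/H^2}$. Hence $\|P_{j+1}-P_j\|^2\leq e^{1/H^2}(2\kappa_b+1)v_j/H$, and \eqref{eq:slow} holds for large $H$.

Inequality \eqref{eq:cycle} is trivial for $i=j$. For $i\neq j$, its left side is at most
\[
\tfrac12\|P_{j+1}-P_i\|^2-\tfrac12\|P_j-P_i\|^2=\frac HZ\int_{z_j}^{z_{j+1}}\ip{X'(t)}{X(t)-X(z_i)}\,dt,
\]
so it follows from \eqref{eq:curve} for large $H$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\sigma\in(0,1)$, $\tau\in\{1,\bar\omega,\bar\omega^2,\dots\}$ and $\beta=1/(1+2\sigma\tau)$. Use $\alpha_k=1$ and the backtracking factor $\bar\omega$. Say that a run on a convex problem \emph{stalls for $N$ iterations} with constants $L,c>0$ if H1 holds, $f(x^0)-f^*=1$, $\dist(x^0,\Omega^*)^2\leq2$, $\tau_k\geq\tau$ for $k<N$, and $f(x^k)-f^*\geq c$ for $k\leq N$.
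\begin{itemize}
\item[(i)] For each $b\in(0,\beta)$ there are $L,c>0$ such that, for all large $M$, some run with $m_k=\min\{k,M\}$ stalls for at least $(M/4)^{1+b}$ iterations.
\item[(ii)] For each $\theta>1/(1+\beta)$ there are $L,c,M>0$ such that, for every $N$, some run with $m_k\leq M(k+1)^\theta$ stalls for $N$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
Let $b\in(0,\beta)$, so that $\kappa_b<\kappa$. Fix $\lambda\in(\kappa_b,\kappa)$ and $\eps\in(0,1/4]$ with
\begin{equation}\label{eq:eps}
3\eps\leq\min\{\lambda-\kappa_b,\tau\lambda\},\qquad\lambda+3\eps/\tau^2\leq\kappa(1-\eps)^2,\qquad\sigma+2\eps\leq1 .
\end{equation}

\emph{The data.} Take integers $\ell_0,\dots,\ell_{I-1}$ with $H_0\ell_i^{-b}\leq1/2$, to be specified later. Let $(P^i_j,v^i_j)$ be given by Lemma~\ref{le:cycle} for $\ell_i$, in mutually orthogonal spaces. Put
\[
k_0:=1,\quad k_{i+1}:=k_i+2\ell_i,\quad N:=k_I-1,\qquad\rho_0:=1,\quad\rho_{i+1}:=\rho_i\big(1-(1-\eps)v^i_{\ell_i}\big).
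\]
Cycle $i$ consists of the indices $k=k_i+j$ with $0\leq j<2\ell_i$. For these indices, starting from $Y_1:=0$, define
\[
s_k:=\rho_iv^i_j,\quad F_k:=\rho_i-(1-\eps)s_k,\quad\xi_k:=\sqrt{\eps s_k},\quad Y_{k+1}:=Y_k+\sqrt{\tau\rho_i}\,(P^i_{j+1}-P^i_j).
\]
Then $\eps s_k\leq\eps\rho_i\leq F_k\leq\rho_{i+1}$, and $F_k=\rho_{i+1}$ at $k=p_i:=k_i+\ell_i$. By \eqref{eq:slow} and $\rho_{i+1}\geq\rho_i/2$, we have $s_k/4\leq s_{k+1}\leq2s_k$.

Adjoin orthonormal vectors $e_0,\dots,e_N$ to the sum of these spaces, and let $C$ be the set where all $\ip x{e_j}\geq0$. For $1\leq k\leq N$ put
\[
x^k:=Y_k+\xi_ke_k+(1-\tau)\sum_{j=1}^{k-1}\xi_je_j,\qquad g^k:=\frac{Y_k-Y_{k+1}}\tau+\frac{\lambda s_k}{\xi_k}e_k-\frac{\xi_{k+1}}\tau e_{k+1},
\]
omitting the last term for $k=N$. Put $g^0:=\sqrt{1+\eps}\,e_0$, $x^0:=x^1+g^0$ and $F_0=s_0:=1$. Add an index $*$, which precedes all others, with $x^*=g^*=0$ and $F_*=s_*=0$.

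\emph{Interpolation.} We claim that, for $k\neq l$,
\begin{equation}\label{eq:margin}
F_k+\ip{g^k}{x^l-x^k}\leq F_l-\eps(s_k+s_l).
\end{equation}
For $k=*$ the left side is $0$, and for $k=0$ it is $-\eps$. Both cases follow from $F_l\geq\eps s_l$.

Let $k=k_i+j$ be in cycle $i$, and let $l\neq0$. Put $j':=l-k_i$ if $l$ is in cycle $i$, $j':=0$ if it comes earlier, and $j':=2\ell_i$ if it comes later. The first term of $g^k$ contributes $\rho_i\ip{P^i_{j+1}-P^i_j}{P^i_j-P^i_{j'}}$ to the inner product. By \eqref{eq:cycle}, $F_k$ plus this contribution is at most
\[
\rho_i(1-v^i_{j'})+(2\eps+\kappa_b\mathbf 1_{l<k})s_k\leq F_l-\eps s_l+(2\eps+\kappa_b\mathbf 1_{l<k})s_k .
\]
The other two terms contribute at most $-\lambda s_k$ if $l<k$, and at most $-\tau\lambda s_k$ if $l>k$. So \eqref{eq:eps} gives \eqref{eq:margin}. For $l=0$, the left side is the same as for $l=1$. It is thus at most $F_1=\eps\leq1-2\eps$, which completes the proof of the claim.

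By \eqref{eq:slow}, $\|g^k\|^2\leq Gs_k$ with $G:=2+\lambda^2/\eps+3\eps/\tau^2$. So Theorem~\ref{th:interp} provides a convex interpolant $\tilde f$ whose gradient is $(G/\eps)$-Lipschitz. Fix $G'$ with $G'(1/\bar\omega-1)^2\eps/4>3+\kappa$, and let
\[
f(x):=\tilde f(x)+G'\sum_{j=1}^N(\ip x{e_j}-\xi_j)_+^2 .
\]
The added term and its gradient vanish at all data points. Thus $f$ is a convex interpolant satisfying H1 with $L:=G/\eps+2G'$. Moreover, $0\in\Omega^*$, $f^*=0$ and $\|x^0\|^2=1+2\eps\leq2$.

\emph{The run.} Suppose that the reference values computed from $(F_k)$ satisfy
\begin{equation}\label{eq:ref}
\rho_i\leq R_k\leq\rho_i+2s_k\qquad\text{for all $k$ in cycle $i$ and all $i$.}
\end{equation}
We show that the method generates $x^0,\dots,x^N$. First, $w^0=x^1$, and the unit step is accepted because $F_1=\eps\leq1-\sigma(1+\eps)$.

Let $k<N$ be in cycle $i$. Since $\lambda>\eps$, the $e_k$-coordinate of $x^k-g^k$ is negative, and the projection sets it to zero. Hence
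\[
d^k=(Y_{k+1}-Y_k)/\tau-\xi_ke_k+(\xi_{k+1}/\tau)e_{k+1},\qquad x^k+\tau d^k=x^{k+1},
\]
and $h_k\leq(\lambda+3\eps/\tau^2)s_k$. By \eqref{eq:eps} and \eqref{eq:slow}, $\sigma\tau h_k\leq(1-\eps)^2s_k\leq\rho_i-F_{k+1}$. So the step $\tau$ passes \eqref{eq:test}. Every earlier trial $\tau'\in[\tau/\bar\omega,1]$ fails, because convexity of $\tilde f$ gives
\[
f(x^k+\tau'd^k)\geq F_k-h_k+G'(1/\bar\omega-1)^2\xi_{k+1}^2>F_k+3s_k\geq R_k .
\]
Along this run,
\begin{equation}\label{eq:stall}
f(x^k)\geq\eps\rho_I\geq\eps\exp\Big(-2H_0\sum_{i<I}\ell_i^{-b}\Big),\qquad k\leq N.
\end{equation}
It remains to choose the $\ell_i$ and check \eqref{eq:ref}. Put $p_{-1}:=0$, so that $F_{p_{i-1}}=\rho_i$ for all $i$.

(i) Let $\ell_i=\ell:=\lfloor M/3\rfloor$ and $I:=\lceil\ell^b\rceil$, and use copies of the same cycle. For large $M$ we have $3\ell\leq M\leq4\ell$. If $k$ is in cycle $i$, its window contains $p_{i-1}$, so $R_k\geq\rho_i$, with equality for $i=0$. For $i\geq2$ the window does not start before cycle $i-2$. Thus, for all $i\geq1$,
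\[
R_k\leq\rho_{i-1}\leq\rho_i+2\rho_iv_\ell\leq\rho_i+2s_k .
\]
Finally, $N=2\ell I\geq(M/4)^{1+b}$, and the sum in \eqref{eq:stall} is at most $2$.

(ii) Choose $b<\beta$ with $\theta>1/(1+b)$, and then $r>1/b$ with $r\leq\theta(r+1)$. Fix a large $\ell$, and let $\ell_i:=\lceil\ell(i+1)^r\rceil$. In cycle $i$ take $m_k:=k-p_{i-1}$. This choice is admissible and gives $R_k=\rho_i$. Here $m_k\leq3\ell_i$, while $k+1$ is at least a constant times $(i+1)^{r+1}$. So $m_k\leq M(k+1)^\theta$ with $M$ independent of $I$. Since $rb>1$, the sum in \eqref{eq:stall} stays bounded as $I\to\infty$.
\end{proof}

By (i), the exponent $\beta$ in the dimension-free part of \eqref{eq:new} cannot be lowered. By (ii), the threshold $1/(1+\beta)$ in Theorem~\ref{th:rate} cannot be raised.

\section{Conclusions}\label{sec:end}

On smooth convex problems, the tolerances of the max-type search are automatically summable whenever the memory grows sublinearly. A memory $M$ costs a factor of order $M$ in each fixed dimension, and a factor with exact exponent $1+1/(1+2\sigma\tau)$ when the dimension is unrestricted.

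Three questions remain open. Our bound on $\Gamma_n$ is large, and its true order is not determined. In Theorem~\ref{th:lower} the constant $L$ grows as $b$ approaches $\beta$, so the best exponent for one prescribed value of $L\alpha_{\max}$ may be smaller. Lastly, the upper bounds cover safeguarded Barzilai--Borwein step sizes, but the examples prescribe $\alpha_k$, and we do not know whether that rule with wide safeguards has a better worst case.

\end{document}
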